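# The True Error Rate of Game-Based Linear Best Feasible Arm Identification with Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian and Tan (2025) identify the best feasible arm of a linear bandit with BLFAIPS, a game between a posterior sampler and AdaHedge. Their main theorem states that its posterior error decays almost surely at the optimal exponential rate. We show that this guarantee cannot be strengthened to any exponential bound on the probability of recommending a wrong arm. Unless each extreme arm identifies the answer by itself, that probability is $\exp(-\Theta(T^{3/4}))$ at budget $T$. We find the constant within a factor of two in general, and exactly for $K$-armed bandits and for the "End of Optimism" benchmark. The decay remains subexponential if the learners are retuned, if tracking replaces sampling, or if the estimate is projected onto the parameter set. For the projected algorithm we obtain the exact constant on every instance.

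## 1 Introduction

A clinical trial or a recommender system often has to select the most rewarding option among those whose unknown cost is acceptable. When the number of measurements is fixed, the basic question is how likely the selection is to be wrong. We answer it for BLFAIPS, which Bian and Tan (2025) proposed as an asymptotically optimal algorithm for the linear version of this problem.

### 1.1 Posterior Error and Error Probability

BLFAIPS recommends the best feasible arm of one posterior draw. Its *posterior error* is the chance of a wrong recommendation given the data. Theorem 4.3 of Bian and Tan states that this random variable is almost surely at most $e^{-(\Gamma+o(1))T}$, where $\Gamma$ is the optimal exponent. The *error probability* is the mean of this variable, and rare runs can dominate the mean. We neither use nor contradict their theorem.

The runs that matter exploit the memory of AdaHedge. A short unlucky start gives a large lead to an arm that cannot settle the question. The estimate then rests at a tie between two answers. There all gains in the game are tiny, so the lead survives until the budget is spent.

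### 1.2 Related Work

**Posterior Convergence and Games.** Optimal posterior exponents go back to Russo (2016). Sampling by a game between online learners is due to Degenne et al. (2019). Li et al. (2024) made one player a posterior sampler, and BLFAIPS extends their algorithm to constraints. Chen et al. (2026) carry the scheme to private bandits. They point out that the almost sure guarantee does not imply the same rate for the error probability.

**Limits of a Fixed Budget.** With enough arms, every algorithm misses the oracle exponent on *some* instance (Carpentier and Locatelli, 2016; Ariu et al., 2021; Degenne, 2023). Goldberger (2026) shows that three arms suffice. Komiyama et al. (2022, Appendix C) construct instances on which optimal fixed-confidence algorithms have arbitrarily small exponents. These results leave open whether BLFAIPS has a good exponent on typical instances.

**Subexponential Errors.** The closest results concern other algorithms. Wu and Zhou (2018) show that OCBA with a constant initial sample has subexponential error, because underestimated variances can freeze arms. Komiyama (2022) shows that the Bayes optimal algorithm lacks an exponential frequentist rate. Our setting has known variances and forced exploration, and our lower bounds come with matching upper bounds.

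**Exploiting No-Regret Learners.** The idea of building up a lead and then exploiting a learner's inertia comes from Braverman et al. (2018). Here the noise plays the part of their strategic opponent.

### 1.3 Main Contributions

1. We prove that the error exponent of BLFAIPS is zero on every nontrivial instance (Theorem 4.1).
2. We extend the lower bound to other learners, temperatures and recommendation rules, and to tracking (Theorem 4.2).
3. We prove matching upper bounds (Theorem 4.3). To our knowledge, this gives the first exact error asymptotics for a game-based sampling rule.

## 2 Problem Setup

The training set $\mathcal X$ and testing set $\mathcal Z$ are finite subsets of $\mathbb R^d$, each with at least two elements. Let $K=|\mathcal X|$. We rescale rewards and costs so that both noises have unit variance. The unknown parameter is $\theta=(\theta^{\mathrm r},\theta^{\mathrm c})\in\Theta\subset\mathbb R^{d\times2}$. Pulling $X_t\in\mathcal X$ reveals
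$$Y_t=\theta^\top X_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,I_2).$$
The best feasible arm $z^*$ maximizes $\langle\theta^{\mathrm r},z\rangle$ over those $z\in\mathcal Z$ with $\langle\theta^{\mathrm c},z\rangle\le\tau$.

**Assumption 2.1.** $\Theta$ is compact and convex with non-empty interior.

**Assumption 2.2.** $\mathcal X$ spans $\mathbb R^d$, and $x\in\mathcal X$ implies $-x\notin\mathcal X$.

**Assumption 2.3.** The arm $z^*$ is unique and has cost strictly below $\tau$. It fails to be the best feasible arm on a subset of $\Theta$ of positive volume.

The hyperplanes $\langle\nu^{\mathrm c},z\rangle=\tau$ and $\langle\nu^{\mathrm r},z-z'\rangle=0$ cut $\Theta$ into finitely many closed convex *cells* with non-empty interior. Label each cell by the best feasible arm in its interior, if there is one. Let $\overline\Theta_z$ be the union of the cells not labelled $z$. It agrees with the set of the same name in Bian and Tan up to a null set.

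Write $A=\overline\Theta_{z^*}$. By Assumption 2.3, $A$ is non-empty and $\theta\notin A$. A *tie point* is a point of $A$ that also lies in a cell labelled $z^*$. It belongs to $\overline\Theta_z$ for every $z$.

The information in arm $x$ against a parameter $\nu$, and the optimal posterior exponent, are
$$D_x(\nu)=\tfrac12\|(\nu-\theta)^\top x\|^2,\qquad \Gamma=\max_{w\in\Delta_{\mathcal X}}\min_{\nu\in A}\sum_xw_xD_x(\nu).$$

**Notations:** $\Delta_{\mathcal X}$ is the probability simplex, $\|\cdot\|$ is the Euclidean norm, and $\|u\|_V^2=\operatorname{tr}(u^\top Vu)$. Constants $c,C>0$ may change between lines. They depend on the instance and on fixed tuning parameters, but not on $T$. The symbol $\tilde O$ hides powers of $\log T$, and $T$ is always large.

## 3 BLFAIPS and Its Variants

Let $\lambda^G$ be the G-optimal design, whose support spans $\mathbb R^d$. Set
$$V_t=I+\sum_{j\le t}X_jX_j^\top,\qquad \hat\theta_{t+1}=V_t^{-1}\sum_{j\le t}X_jY_j^\top,\qquad q_t(\nu)=\tfrac12\|\nu-\hat\theta_{t+1}\|^2_{V_t}.$$

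**Min-learner.** The *centre* in round $t$ is $\bar\theta_t=\hat\theta_t$. Let $\hat z_t$ be its best feasible arm, or a uniform arm if none is feasible. For a constant $\eta>0$, draw $\theta_t$ from the density proportional to $\exp(-\frac\eta2\|\nu-\bar\theta_t\|^2_{V_{t-1}})$ on $\overline\Theta_{\hat z_t}$.

**Max-learner.** Arm $x$ gains $g_t(x)=\|(\theta_t-\bar\theta_t)^\top x\|^2$. Let $G_t=\sum_{j\le t}g_j$. AdaHedge uses the weights $w_t\propto e^{\rho_tG_{t-1}}$, where $\rho_t=(\log K)/\Delta_{t-1}$ and
$$\Delta_0=0,\qquad \Delta_t=\Delta_{t-1}+\rho_t^{-1}\log\langle w_t,e^{\rho_tg_t}\rangle-\langle w_t,g_t\rangle .$$
The value $\rho_t=\infty$ is read as a limit. The pseudocode of Bian and Tan writes the update incrementally. We use the standard form, whose regret bound their analysis invokes.

**Sampling.** Independently, with probability $\gamma_t$, round $t$ is *forced* and $X_t\sim\lambda^G$. Otherwise $X_t\sim w_t$. The forced rounds and their arms make up the *forced schedule*, which can be drawn in advance.

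The published choice is $\gamma_t=t^{-1/4}$. We allow $\gamma_t=\gamma t^{-\alpha}$ with $0<\gamma\le1$ and $\alpha\ge0$, excluding $\gamma_t\equiv1$. Let $F_T=\sum_{t\le T}\gamma_t$.

**Recommendation.** Draw $\tilde\theta$ from the posterior $\Pi_T$, whose density is proportional to $e^{-q_T}$ on $\Theta$. Output its best feasible arm $\hat z_{\rm out}$, or a uniform arm if none is feasible. The error probability $P_T=\mathbb P_\theta(\hat z_{\rm out}\ne z^*)$ satisfies
$$\tfrac12\,\mathbb E\,\Pi_T(A)\le P_T\le\mathbb E\,\Pi_T(A).\tag{1}$$

**Variants.** *Projected BLFAIPS* takes $\bar\theta_t$ to be the $V_{t-1}$-projection of $\hat\theta_t$ onto $\Theta$, so its gains are bounded. Its $\hat z_t$ is the label of a cell containing $\bar\theta_t$, or a uniform arm if that cell has no label. In both versions,
$$\|\bar\theta_t-\nu\|_{V_{t-1}}\le\|\hat\theta_t-\nu\|_{V_{t-1}}\quad\text{for all }\nu\in\Theta.\tag{2}$$

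To describe other max-learners, define
$$\Lambda_t(x)=G_t(x)-\max_{x'\ne x}G_t(x'),\qquad S_t=\Big(\sum_{j\le t}\|g_j\|_\infty^2\Big)^{1/2}.$$
We call $\Lambda_t(x)$ the *lead* of $x$. For $0\le\kappa<1$, a learner is *$\kappa$-mean-based* if, for large $T$ and all $t<T$,
$$\Lambda_t(x)\ge\max\{S_t,T^\kappa\}\log^2T\quad\Longrightarrow\quad w_{t+1}(x)\ge1-T^{-2}.\tag{3}$$
AdaHedge qualifies with $\kappa=0$ by Lemma D.3. Exponential weights with any rates $\rho_t\ge T^{-\kappa}$ is $\kappa$-mean-based.

## 4 Theoretical Guarantees

An arm $x$ is *extreme* if some $v\in\mathbb R^d$ satisfies $|\langle x,v\rangle|>|\langle x',v\rangle|$ for all other $x'\in\mathcal X$. Equivalently, $x$ is a vertex of the convex hull of $\mathcal X\cup-\mathcal X$. It is *shielded* if $v$ can be chosen orthogonal to some arm in the support of $\lambda^G$. Write $\mathcal E$ for the extreme arms and $\mathcal E_0\subseteq\mathcal E$ for the shielded ones.

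For $\mathcal Y\subseteq\mathcal X$ and $s\in\{\frac12,1\}$, define
$$A(\mathcal Y)=\{\nu\in A: D_x(\nu)=0\text{ for some }x\in\mathcal Y\},$$
$$I_s(\nu)=\sum_x\lambda_x^G\big(1-e^{-sD_x(\nu)}\big),\qquad J_s(\mathcal Y)=\min_{\nu\in A(\mathcal Y)}I_s(\nu),$$
with $\min\emptyset=\infty$. Finite values of $J_s$ lie in $(0,1)$, and $J_{1/2}\le J_1\le2J_{1/2}$.

The instance is *trivial* if $A(\mathcal E)=\emptyset$, that is, if pulling any single extreme arm forever identifies $z^*$. When $d\ge2$ and $z^*\neq0$, the instance is nontrivial once $\Theta$ contains a large enough ball around $\theta$. To see this, take an extreme arm not parallel to $z^*$, and move $\theta^{\mathrm c}$ orthogonally to it until $z^*$ is infeasible.

### 4.1 Lower Bound

**Theorem 4.1.** *On a nontrivial instance, let $J=\min\{J_1(\mathcal E),J_{1/2}(\mathcal E_0)\}$. Then BLFAIPS satisfies*
$$P_T\ge e^{-\tilde O(\sqrt T)}\prod_{t\le T}(1-\gamma_tJ).$$
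*Projected BLFAIPS satisfies $P_T\ge e^{-\tilde O(T^{2/3})}\prod_{t\le T}(1-\gamma_tJ_1(\mathcal E))$.*

The products involve only the forced rounds. The game contributes only the constraint that one extreme arm keeps its true means. Hence the error exponent is zero whenever $\alpha>0$.

**Theorem 4.2.** *Consider unprojected BLFAIPS on a nontrivial instance.*

**(a) Retuning.** *Replace AdaHedge by any $\kappa$-mean-based learner, and $\eta$ by any sequence $\eta_t\ge T^{-\kappa}$. Then*
$$P_T\ge e^{-\tilde O(T^{(1+\kappa)/2})}\prod_{t\le T}(1-\gamma_tJ_1(\mathcal E)).$$

**(b) Other recommendations.** *For the sampling rules in (a), every recommendation rule and every $\theta'\in A(\mathcal E)$ satisfy*
$$\mathbb P_\theta(\hat z_{\rm out}\ne z^*)+\mathbb P_{\theta'}(\hat z_{\rm out}=z^*)\ge e^{-\tilde O(T^{(1+\kappa)/2})}\prod_{t=2}^T(1-\gamma_t).$$

**(c) Tracking.** *Keep the original learners. Fix a schedule of $O(T^{3/4})$ forced rounds in which every interval $[t,t+Ct^{1/4}]$ contains each arm in the support of $\lambda^G$. In the other rounds use any rule that pulls each $x$ at most $\sum_{t\le T}w_t(x)+O(T^{3/4})$ times. Then $P_T\ge e^{-O(T^{3/4})}$.*

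Part (a), with any $\kappa>1/2$, covers the step sizes of Li et al. (2024). Part (b) shows that the fault lies in the data collected. Part (c) shows that it does not come from drawing arms at random.

### 4.2 Upper Bound

**Theorem 4.3.** *The following hold for both versions of the algorithm.*

*(a) For every schedule $(\gamma_t)$, including $\gamma_t\equiv1$, we have $P_T\le T^C\prod_{t\le T}(1-\gamma_t\min_AI_{1/2})$.*

*(b) On a trivial instance, $P_T\le e^{-cT}$.*

*(c) On a nontrivial instance with $0<\alpha<1$, we have $P_T\le e^{-(J_{1/2}(\mathcal E)-o(1))F_T}$. For projected BLFAIPS, $J_{1/2}(\mathcal E)$ can be replaced by $J_1(\mathcal E)$.*

For the published schedule, $F_T\sim\frac43T^{3/4}$. The bounds combine as follows.

**Corollary 4.4.** *Let $\gamma_t=t^{-1/4}$. The error probability of BLFAIPS is exponentially small if and only if the instance is trivial. Otherwise*
$$\tfrac43J_{1/2}(\mathcal E)-o(1)\le\frac{-\log P_T}{T^{3/4}}\le\tfrac43\min\{J_1(\mathcal E),J_{1/2}(\mathcal E_0)\}+o(1).$$
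*The two constants are within a factor of two. They are equal when a shielded arm attains $J_{1/2}(\mathcal E)$. For projected BLFAIPS the limit is exactly $\frac43J_1(\mathcal E)$ on every nontrivial instance.*

In particular, $P_T\ge\exp(-\frac43T^{3/4})$ for large $T$ on every nontrivial instance, however wide its gaps.

## 5 Proof of Theorem 4.1

We first describe the unlucky start. A *script* of length $n\le T$ prescribes an arm $x_t$ and a target $y_t\in\mathbb R^2$ for each $t\le n$. For some rounds it may also prescribe a ball $B_t$. The *scripted law* runs the algorithm with three changes:

- $X_t=x_t$;
- $Y_t$ is uniform on the disc of radius $1/T$ around $y_t$;
- $\theta_t$ is uniform on $B_t$ when a ball is prescribed.

The script has *price* at most $h$ if, for every true parameter in $\Theta$, the actual law of the first $n$ rounds is at least $e^{-h}$ times the scripted law. It is *balanced at $\mu$* if $\sum_tx_t(y_t-\mu^\top x_t)^\top=0$.

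Fix a basis $b_1,\dots,b_d$ inside the support of $\lambda^G$.

**Lemma 5.1.** *Let $\mu\in\Theta$ and $1\le\ell\le T^{3/2}$. In each case below there is a script of length $m$, balanced at $\mu$, under which surely*
$$\Lambda_m(x_0)\ge2(S_m+\ell)\log^2T.\tag{4}$$

| Case | Arm $x_0$ | Algorithm | Length $m$ | Price |
|---|---|---|---|---|
| (a) | extreme | unprojected, any tuning | $\tilde O(1)$ | $\tilde O(\ell)$ |
| (b) | extreme | projected, with $\ell\le\sqrt T$ | $\tilde O(\ell)$ | $\tilde O(\ell^2)$ |
| (c) | shielded | unprojected | $\tilde O(\sqrt\ell)$ | $\tilde O(\sqrt\ell)$ |

*In cases (a) and (b) the arms cycle through $b_1,\dots,b_d$.*

This lemma gives $x_0$ a large lead and leaves the estimate at any chosen point $\mu$.

Extend the script to a length $n\ge m$ by cycling through the basis with targets $\mu^\top x_t$. This adds $O(n\log T)$ to the price. Fix any forced schedule after round $n$. Let $\mathbb Q$ follow the scripted law for $n$ rounds and then run the algorithm on outcomes generated by $\mu$.

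**Lemma 5.2.** *Suppose that the max-learner is $\kappa$-mean-based, that $\eta_t\ge cT^{-\kappa}$, and that one of the following holds.*

*(i) The point $\mu$ is a tie point, the script is of type (a) or (b), and $\ell=T^{1+\kappa}(\log^3T)/n$.*

*(ii) $\ell=T\log^2T$.*

*Then, with $\mathbb Q$-probability at least $3/4$, every unforced round after round $n$ pulls $x_0$, and $\|\hat\theta_{T+1}-\mu\|_{V_T}^2\le C\log T$.*

This lemma says that the lead is never lost. At a tie point, a lead far smaller than $T$ suffices. Both lemmas are proved in Appendix A.

**Choosing the alternative.** Take $\nu\in A$ and $x_0$ with $D_{x_0}(\nu)=0$ that attain the constant under consideration.

- For $J_1(\mathcal E)$, set $s=1$. Replace $\nu$ by the first point of $A$ on the segment from $\theta$ to $\nu$, which increases no $D_x$. Earlier points of the segment lie in cells labelled $z^*$, so $\nu$ is now a tie point. Set $\mu=\nu$.
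- For $J_{1/2}(\mathcal E_0)$, set $s=\frac12$ and $\mu=(\theta+\nu)/2$.

In both cases $\theta$, $\mu$ and $\nu$ agree on $x_0$, and
$$D_x(\mu)+\tfrac12\|(\nu-\mu)^\top x\|^2=sD_x(\nu)\quad\text{for all }x.\tag{5}$$

**Changing the measure.** Let $h$ be the price of the extended script. Let $N_x$ count the forced pulls of $x$ after round $n$. The likelihood ratio of $\theta$ to $\mu$ over the rounds after $n$ is
$$\exp\Big(W-\sum_{t>n}D_{X_t}(\mu)\Big),\qquad W=\sum_{t>n}(Y_t-\mu^\top X_t)^\top(\theta-\mu)^\top X_t .$$
Under $\mathbb Q$, $W$ has mean zero and variance $O(T)$. So, with $\mathbb Q$-probability at least $1/2$, the event of Lemma 5.2 holds and $W\ge-C\sqrt T$.

On this event the likelihood ratio is at least $\exp(-\sum_xN_xD_x(\mu)-C\sqrt T)$. The triangle inequality also gives
$$q_T(\nu)\le\sum_x\tfrac{N_x}2\|(\nu-\mu)^\top x\|^2+Cn+C\sqrt{T\log T}.$$
Since $q_T(\nu)=O(T)$, Lemma D.2 yields $\Pi_T(A)\ge T^{-C}e^{-q_T(\nu)}$. By (1) and (5), the error probability given the forced schedule after round $n$ is at least
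$$\exp\Big(-h-Cn-C\sqrt{T\log T}-s\sum_xN_xD_x(\nu)\Big).$$
The rounds of the schedule are independent, so
$$\mathbb E\,e^{-s\sum_xN_xD_x(\nu)}=\prod_{n<t\le T}(1-\gamma_tI_s(\nu)).\tag{6}$$
Averaging over the schedule therefore gives
$$P_T\ge e^{-h-Cn-C\sqrt{T\log T}}\prod_{t\le T}(1-\gamma_tI_s(\nu)).\tag{7}$$

**Choosing the script.**

- For $s=1$ without projection, use script (a) and condition (i) with $n=\lceil T^{(1+\kappa)/2}\rceil$. Then $h=\tilde O(n)$.
- For $s=1$ with projection, use script (b) and condition (i) with $\kappa=0$ and $n=\lceil T^{2/3}\rceil$. Then $h=\tilde O(T^{2/3})$.
- For $s=\frac12$, use script (c) and condition (ii) with $n=m$. Then $h+n=\tilde O(\sqrt T)$.

With $\kappa=0$, inequality (7) proves Theorem 4.1. With general $\kappa$, the first choice proves Theorem 4.2(a). ∎

## 6 Examples

### 6.1 "End of Optimism" Instance

Bian and Tan test their algorithm with $\theta^{\mathrm r}=e_1$, $\theta^{\mathrm c}=e_2$, $\tau=1/2$ and
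$$\mathcal X=\mathcal Z=\{e_1,\ e_2,\ (1.2,1.2),\ (0,0.15),\ (\cos\omega,\sin\omega)\},\qquad\omega\in\{0.1,0.2,0.3\}.$$
Take unit noise, and let $\Theta\ni\theta$ be a product of two centred balls.

The extreme arms are the first three, and $\lambda^G$ gives them the weights $(36,36,47)/119$. This follows from the Kiefer–Wolfowitz criterion: the variance function of this design is $2(x_1^2+x_2^2-\frac{47}{36}x_1x_2)\le2$, with equality exactly at these arms. The arm $(1.2,1.2)$ is shielded, with $v=e_1$.

Let $p=\tan(\omega/2)$ and $a=p/(1+p)$. If some entry of $\nu-\theta$ exceeds $1/4$ in absolute value, then $I_{1/2}(\nu)\ge\frac{36}{119}(1-e^{-1/64})>0.004$. Any other $\nu\in A$ has $\nu_2^{\mathrm r}\ge p\nu_1^{\mathrm r}$. For such $\nu$:

- Keeping the means of $e_2$ is impossible.
- Keeping the means of $e_1$ gives $I_{1/2}\ge\frac{83}{119}(1-e^{-p^2/4})$.
- Keeping the means of $(1.2,1.2)$ gives the minimum $\frac{72}{119}(1-e^{-a^2/4})<0.003$, at $\nu^{\mathrm r}=(1-a,a)$ and $\nu^{\mathrm c}=\theta^{\mathrm c}$.

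Thus a shielded arm attains $J_{1/2}(\mathcal E)$, and the published algorithm satisfies
$$\lim_{T\to\infty}\frac{-\log P_T}{T^{3/4}}=\frac{96}{119}\big(1-e^{-a^2/4}\big).$$
For $\omega=0.1$ this is about $4.58\times10^{-4}$.

### 6.2 $K$-Armed Instances

Let $\mathcal X=\mathcal Z=\{e_1,\dots,e_K\}$. Every arm is shielded, so Corollary 4.4 is exact.

Suppose further that $K\ge3$ and $\Theta$ is a box. Inside a cell of $A$, either $z^*$ is infeasible or some fixed feasible arm beats it. This involves at most two arms. Resetting the means of a third arm to their true values therefore keeps a point in $A$, and it does not increase $I_{1/2}$. Hence $J=\min_AI_{1/2}$. Theorems 4.1 and 4.3(a) then give, for every $\gamma$ and $\alpha$ that we allow,
$$\log P_T=\sum_{t\le T}\log(1-\gamma_tJ)+\tilde O(\sqrt T).$$
At this precision the adaptive pulls contribute nothing. By Theorem 4.3(a), uniform random sampling eventually beats every such schedule at every instance.

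The loss is not a necessary price of posterior optimality. Take $K=2$, $\Theta=[-R,R]^{2\times 2}$ and $\tau>R$, so that $\Gamma=(\theta_1^{\mathrm r}-\theta_2^{\mathrm r})^2/8$. Alternating the two arms attains the posterior exponent $\Gamma$. With the empirical best arm as its recommendation, it also has error probability $e^{-(\Gamma+o(1))T}$. On the same instance BLFAIPS has $P_T=e^{-\Theta(T^{3/4})}$.

## 7 Conclusion and Future Work

The error probability of BLFAIPS is set by its forced exploration and is a stretched exponential on every nontrivial instance. These results are asymptotic, and they do not conflict with the good performance that Bian and Tan report at moderate budgets.

For the unprojected algorithm, a factor of at most two in the constant remains open when no shielded arm attains $J_{1/2}(\mathcal E)$. We have also assumed that $\Theta$ is convex. Finally, our lower bounds rely on the long memory expressed by (3), so max-learners that forget old gains are natural candidates for a repair.

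# Supplementary Material

## A Lemmas for the Proof of Theorem 4.1

### A.1 Proof of Lemma 5.1

Prices add over rounds. Comparing conditional densities gives three bounds.

- An arm in the support of $\lambda^G$ has probability at least $\gamma_t\lambda_x^G$. Prescribing it has price $O(\log T)$.
- Prescribing an outcome has price $O(\log T+\|y_t\|^2)$.
- Prescribing a ball of fixed radius inside $\overline\Theta_{\hat z_t}$ has price $O(t)$, if $\eta$ is constant and the centre is bounded.

Under a script, every matrix $\beta$ satisfies
$$V_t(\hat\theta_{t+1}-\beta)=-\beta+\sum_{j\le t}x_j(y_j-\beta^\top x_j)^\top+O(1).\tag{8}$$
Since $x_0$ is extreme, the symmetric open cone
$$U=\{u\in\mathbb R^{d\times2}:\|u^\top x_0\|>\|u^\top x\|\text{ for all }x\in\mathcal X\setminus\{x_0\}\}$$
is non-empty.

In each case we choose $k\ge\log^5T$ and $M\ge1$ with $kM^2\ge\ell\log^5T$. We then build a script with $k\le m\le Ck$ and the following property.

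> $(\ast)$ All gains are at most $CM^2$. In all but $O(1)$ rounds, $g_t(x_0)\ge g_t(x)+cM^2$ for every $x\ne x_0$.

This gives $\Lambda_m(x_0)\ge ckM^2$ and $S_m\le C\sqrt kM^2$, which imply (4).

**The script for (a) and (b).** Cycle $k+1$ times through the basis. For a matrix $\beta$ chosen below, use targets $\beta^\top x_t$ in the first $k$ cycles and $(\mu+k(\mu-\beta))^\top x_t$ in the last. This script is balanced at $\mu$. Since $V_{t-1}\succeq ctI$, equation (8) gives
$$\|\hat\theta_t-\beta\|\le\frac{C(1+\|\beta\|)}{t}\quad(t\le kd),\qquad\|\hat\theta_t\|\le C(1+\|\beta\|)\quad(t\le m).$$

**Case (a).** Fix $u\in U$. Take $k=\lceil\log^5T\rceil$, $M^2=\ell\log T$ and $\beta=Mu$. The draws lie in the bounded set $\Theta$, so
$$(\hat\theta_t-\theta_t)/M=u+O(1/t+1/M)\qquad(t\le kd).$$
This proves $(\ast)$. The price is $O(k\log T+k^2M^2)=\tilde O(\ell)$.

**Case (b).** Join the interior of a cell labelled $z^*$ to the interior of a cell of $A$ by a segment that crosses the hyperplanes one at a time. At some crossing point the label changes from $z^*$, and only one hyperplane passes through that point. Cross this hyperplane along a direction in $U$ that is not parallel to it. This gives $\beta$ in the interior of a cell labelled $z^*$ and $\beta'$ in the interior of $A$, with $\beta'-\beta\in U$.

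Take $M=1$ and $k=\lceil\ell\log^5T\rceil$. For a large constant $t_0$ and $t_0\le t\le kd$, the estimate lies inside the cell of $\beta$. Hence $\bar\theta_t=\hat\theta_t$ and $\hat z_t=z^*$. In these rounds prescribe a small fixed ball around $\beta'$. Then $\theta_t-\bar\theta_t$ is close to $\beta'-\beta$, which proves $(\ast)$. The price is $O(k^2)=\tilde O(\ell^2)$.

**Case (c).** Since $x_0$ is shielded, there are $u=(v,0)\in U$ and an arm $x_1$ in the support of $\lambda^G$ with $u^\top x_1=0$. Take $k=\lceil\sqrt\ell\log^5T\rceil$ and $M^2=\sqrt\ell\log T$.

Pull the basis once, then pull this arm $k$ times, then pull the basis again. The targets are the means under $\mu$ plus offsets. In the first cycle use offsets $o_i=O(M)$ with $\sum_ib_io_i^\top=MV_du$. Use no offsets in the middle, and use $-o_i$ in the last cycle. This script is balanced at $\mu$.

In the middle rounds $V_{t-1}u=V_du$, so (8) gives $\hat\theta_t=Mu+O(1)$. In the other $2d$ rounds $\hat\theta_t=O(M)$. This proves $(\ast)$. The price is $O(k\log T+M^2)=\tilde O(\sqrt\ell)$. ∎

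### A.2 Proof of Lemma 5.2

The script is balanced at $\mu$, so for $t\ge m$,
$$V_t(\hat\theta_{t+1}-\mu)=O(1)+\sum_{n<j\le t}X_j(Y_j-\mu^\top X_j)^\top .$$
Lemma D.1, Markov's inequality and a union bound show that, with $\mathbb Q$-probability $1-O(1/T)$,
$$\|\hat\theta_{t+1}-\mu\|_{V_t}^2\le C\log T\quad\text{for all }m\le t\le T.$$
By (2), the same bound holds for the centres.

Under (ii), every gain after round $m$ is then $O(\log T)$, because $\Theta$ is bounded.

Under (i), $\mu\in\overline\Theta_{\hat z_t}$ whatever $\hat z_t$ is. Outside a further event of probability $O(1/T)$, Lemma D.2 gives $\|\theta_t-\bar\theta_t\|^2_{V_{t-1}}\le CT^\kappa\log T$ for all $t>m$. Since $V_{t-1}\succeq c\min\{t,n\}I$, it follows that
$$\|g_t\|_\infty\le\frac{CT^\kappa\log T}{\min\{t,n\}}.$$

In both cases $\sum_{t>m}\|g_t\|_\infty\le\ell$ and $\ell\ge T^\kappa$. For $t\ge m$, inequality (4) now gives
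$$\Lambda_t(x_0)\ge\Lambda_m(x_0)-\ell\ge(S_m+\ell)\log^2T\ge\max\{S_t,T^\kappa\}\log^2T.$$
By (3), $w_t(x_0)\ge1-T^{-2}$ for all $t>m$. The probability that some unforced round with such weights pulls another arm is at most $1/T$. ∎

## B Proof of Theorem 4.2

Part (a) was proved in Section 5.

**Part (b).** Take $x_0\in\mathcal E$ with $D_{x_0}(\theta')=0$. Let $\mu$ be the first point of $A$ on the segment from $\theta$ to $\theta'$, which is a tie point. Use the script from part (a), with price $h$ and length $n$. Condition on there being no forced round after round $n$.

Let $E$ be the event that all later pulls are $x_0$. By Lemma 5.2, $\mathbb Q(E)\ge3/4$. The parameters $\theta$, $\theta'$ and $\mu$ give $x_0$ the same outcome law. On $E$, both $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ therefore dominate $e^{-h}\prod_{t>n}(1-\gamma_t)\,\mathbb Q$. The events $\{\hat z_{\rm out}\ne z^*\}$ and $\{\hat z_{\rm out}=z^*\}$ partition $E$, which proves the claim.

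**Part (c).** Take a tie point $\mu$ and $x_0\in\mathcal E$ with $D_{x_0}(\mu)=0$. We prescribe outcomes only, letting the targets depend on the arms pulled so far. Fix $u\in U$, $k=\lceil\log^9T\rceil$ and $M^2=\ell=T^{1/4}\log^2T$.

For $t\le k$, use the target $Mu^\top X_t$. The next $O(k^{1/4})$ rounds contain a forced pull of each $b_i$. In these rounds use the targets $\mu^\top X_t$, adding an offset of size $O(kM)$ on one pull of each $b_i$ to balance the script at $\mu$. The script has length $m=O(k)$ and price $\tilde O(T^{1/4})$.

The schedule guarantees $V_{t-1}\succeq ct^{3/4}I$. By (8), $\hat\theta_t=Mu+O(Mt^{-3/4})$ for $t\le k$, and $\hat\theta_t=O(k^{1/4}M)$ for $k<t\le m$. Hence
$$\Lambda_m(x_0)\ge(ck-Ck^{3/4})M^2,\qquad S_m\le Ck^{3/4}M^2,$$
and (4) holds.

After round $m$, generate outcomes from $\mu$. As in Appendix A.2, with probability $1-O(1/T)$ we have $q_T(\mu)\le C\log T$, and the later gains sum to at most $C\log T\sum_{t\le T}t^{-3/4}\le\ell$. Then $w_t(x_0)\ge1-T^{-2}$ for all $t>m$, so the other arms are pulled $O(T^{3/4})$ times.

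As in Section 5, with probability at least $1/2$ the likelihood ratio of $\theta$ to $\mu$ is $e^{-O(T^{3/4})}$ or larger, and $\Pi_T(A)\ge T^{-C}$. The claim follows from (1). ∎

## C Proof of Theorem 4.3

**Lemma C.1.** *Let $(\zeta,s)=(\bar\theta_{t+1},1)$ with $t\le T$, or $(\zeta,s)=(\tilde\theta,\frac12)$ with $t=T$. Given the forced schedule,*
$$\mathbb E\exp\big(\tfrac s2\|\zeta-\theta\|^2_{V_t}\big)\le T^C.\tag{9}$$
*Moreover, for every non-empty compact $B\subseteq\Theta$,*
$$\mathbb P(\zeta\in B)\le T^C\prod_{j\le t}\big(1-\gamma_j\min_BI_s\big).\tag{10}$$

*Proof.* Lemma D.1 with $b=-\theta$ gives $\mathbb Ee^{q_t(\theta)}\le T^C$ conditionally on the schedule. Together with (2), this proves (9) for the centre.

For the final draw, let $\nu_0$ minimize $q_T$ on $\Theta$. By convexity of $\Theta$, we have $\frac12\|\nu-\nu_0\|_{V_T}^2\le q_T(\nu)-q_T(\nu_0)$ for all $\nu\in\Theta$. Applying this to both $\nu$ and $\theta$ gives
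$$\tfrac14\|\nu-\theta\|^2_{V_T}\le q_T(\nu)+q_T(\theta)-2q_T(\nu_0).$$
Lemma D.2 gives $\int_\Theta e^{-q_T}\ge T^{-C}e^{-2q_T(\nu_0)}$. So the posterior mean of $\exp(\frac14\|\nu-\theta\|_{V_T}^2)$ is at most $T^Ce^{q_T(\theta)}$, and (9) follows.

Let $N$ be the vector of forced counts up to round $t$. Then $\frac12\|\zeta-\theta\|^2_{V_t}\ge\sum_xN_xD_x(\zeta)$. By Markov's inequality,
$$\mathbb P(\zeta\in B)\le T^C\sum_{\mathbf n}\max_{\nu\in B}\ \mathbb P(N=\mathbf n)\,e^{-s\sum_x\mathbf n_xD_x(\nu)}.$$
The sum has at most $(T+1)^K$ terms. Each is at most $\max_{\nu\in B}\mathbb Ee^{-s\sum_xN_xD_x(\nu)}$, which is computed as in (6). ∎

Part (a) of the theorem follows from (1) and (10) with $B=A$.

**Part (b).** The function $G_t(x)$ is even and convex in $x$, so an extreme arm maximizes it. AdaHedge gives that arm weight at least $1/K$. Every round $t\ge2$ therefore pulls an extreme arm with conditional probability at least $c$.

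Let $E_1$ be the event that some extreme arm is pulled at least $cT$ times in the first $T/2$ rounds. For small $c$, Azuma's inequality gives $\mathbb P(E_1^c)\le e^{-cT}$.

On a trivial instance, compactness gives $\min_{\nu\in A}\min_{x\in\mathcal E}D_x(\nu)>0$. On $E_1$, the event $\tilde\theta\in A$ then forces $\|\tilde\theta-\theta\|^2_{V_T}\ge cT$. By (9) this is exponentially unlikely.

**Part (c).** Put $h=F_T\log T$, so that $h\log T=o(T)$. Define the good event
$$E_2=\big\{\|\tilde\theta-\theta\|^2_{V_T}\le h\ \text{ and }\ \|\bar\theta_t-\theta\|^2_{V_{t-1}}\le h\text{ for all }t\le T\big\}.$$
By (9) it fails with probability at most $e^{-ch}$, which is negligible compared with $e^{-F_T}$. For $0<\varepsilon<1/4$, let
$$B_\varepsilon=\Big\{\nu\in\Theta:\operatorname{dist}(\nu,A)\le\varepsilon,\ \min_{x\in\mathcal E}D_x(\nu)\le\varepsilon\Big\}.$$
These compact sets decrease to $A(\mathcal E)$, so $\min_{B_\varepsilon}I_s\to J_s(\mathcal E)$ as $\varepsilon\to0$.

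On $E_1\cap E_2$ we have $\min_{x\in\mathcal E}D_x(\tilde\theta)\le Ch/T\le\varepsilon$. An error then implies $\tilde\theta\in B_\varepsilon$. Applying (10) and letting $\varepsilon\to0$ proves the first claim.

For projected BLFAIPS, define two more good events:
$$E_3=\Big\{\|\theta_t-\bar\theta_t\|^2_{V_{t-1}}\le2\min_{\nu\in\overline\Theta_{\hat z_t}}\|\nu-\bar\theta_t\|^2_{V_{t-1}}+h\ \text{ for all }t\le T\Big\},$$
$$E_4=\Big\{\sum_{t\le T}(1-\gamma_t)\langle w_t,g_t\rangle\le\sum_{t\le T}g_t(X_t)+\sqrt{Th}\Big\}.$$
Each fails with probability at most $e^{-ch}$. For $E_3$ this is Lemma D.2. For $E_4$ it is Azuma's inequality, since the gains are bounded.

Suppose that all four events hold and $\tilde\theta\in A$. For each $t$, one of $\theta$ and $\tilde\theta$ lies in $\overline\Theta_{\hat z_t}$. Both are within $2\sqrt h$ of $\bar\theta_t$ in the $V_{t-1}$-norm. Hence $\|\theta_t-\bar\theta_t\|_{V_{t-1}}^2\le9h$, and Lemma D.1 gives
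$$\sum_tg_t(X_t)\le9h\sum_t\|X_t\|^2_{V_{t-1}^{-1}}\le Ch\log T.$$
By $E_4$ and Lemma D.3,
$$\max_xG_T(x)\le C\big(h\log T+\sqrt{Th}+F_T+\sqrt T\big)=o(T).$$
Since $\mathcal X$ spans $\mathbb R^d$, it follows that $\sum_t\|\theta_t-\bar\theta_t\|^2=o(T)$. So some $t\ge(1-\varepsilon)T$ has $\|\theta_t-\bar\theta_t\|\le\varepsilon$.

If $\hat z_t=z^*$, then $\theta_t\in A$. Otherwise $\bar\theta_t\in A$. Together with $E_1\cap E_2$, this shows that $\bar\theta_t\in B_\varepsilon$. Apply (10) with $s=1$, sum over $t\ge(1-\varepsilon)T$, and let $\varepsilon\to0$. This gives the constant $J_1(\mathcal E)$. ∎

## D Useful Lemmas

**Lemma D.1** (after Abbasi-Yadkori et al., 2011). *Consider a fixed range of at most $T$ rounds with adaptively chosen arms and standard Gaussian noise. Let $Z=\sum_jX_j\xi_j^\top$ and $V=I+\sum_jX_jX_j^\top$ over these rounds. For each fixed $b\in\mathbb R^{d\times2}$,*
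$$\mathbb E\exp\big(\tfrac12\|Z+b\|^2_{V^{-1}}\big)\le T^Ce^{\|b\|^2/2}.$$
*Also, $\sum_{t\le T}\|X_t\|^2_{V_{t-1}^{-1}}\le C\log T$.*

*Proof.* For each $u$, the variable $\exp(\langle u,Z\rangle-\frac12\|u\|^2_{V-I})$ has mean one. Its average over $u\sim\mathcal N(b,I)$ is
$$(\det V)^{-1}\exp\big(\tfrac12\|Z+b\|_{V^{-1}}^2-\tfrac12\|b\|^2\big),$$
and $\det V\le T^C$. The second claim follows from $\det V_T=\prod_t(1+\|X_t\|^2_{V_{t-1}^{-1}})$, whose factors are bounded. ∎

**Lemma D.2.** *Let $B$ be a non-empty union of cells, let $\nu_0\in B$ and let $\eta>0$. Let $q(\nu)=\frac12\|\nu-\beta\|_V^2$, where $\beta$ is arbitrary and $0\preceq V\preceq CT\,I$. Put $q_0=(1+2T^{-2})q(\nu_0)+C$. Then*
$$\int_Be^{-\eta q}\ge T^{-C}e^{-\eta q_0}.$$
*A draw from the density proportional to $e^{-\eta q}$ on $B$ has $q>q_0+(C\log T+r)/\eta$ with probability at most $e^{-r}$.*

*Proof.* We use a standard shrinking argument, which also appears in Bian and Tan (2025). Shrink a cell of $B$ containing $\nu_0$ towards $\nu_0$ by the factor $T^{-2}$. The image has volume at least $cT^{-4d}$. By convexity, $q\le q(\nu_0)+T^{-2}(2q(\nu_0)+CT)\le q_0$ on it. This proves the first claim. The second follows because $B$ has bounded volume. ∎

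**Lemma D.3** (de Rooij et al., 2014). *For nonnegative gains, AdaHedge satisfies*
$$\max_xG_t(x)-\sum_{j\le t}\langle w_j,g_j\rangle\le2\Delta_t,\qquad\Delta_t\le CS_t .$$

*Proof.* The first inequality is their regret bound in terms of the cumulative mixability gap. For the second, the increment $\delta_j=\Delta_j-\Delta_{j-1}$ is at most $\|g_j\|_\infty$. Hoeffding's lemma gives $\Delta_{j-1}\delta_j\le\frac18(\log K)\|g_j\|_\infty^2$. Therefore
$$\Delta_t^2=\sum_{j\le t}(2\Delta_{j-1}\delta_j+\delta_j^2)\le\big(1+\tfrac14\log K\big)S_t^2 .$$
∎
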